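# How many features does a nat buy? The sparse information bottleneck as subset selection

Claude

*Autonomous unpublished manuscript*

## Abstract

The sparse information bottleneck adds independent noise to each feature and limits the information that gets through. We ask how many noiseless features such a budget is worth. The features are Gaussian with arbitrary correlations, and the noise components have arbitrary laws. We prove that a compression carrying $R$ nats is dominated, for all Gaussian targets at once, by a random subset of expected size at most $320R$. Conversely, for a scalar target, any $k$ features can be imitated with $\frac12k\log k+O(k)$ nats. The leading term is sharp, whereas Gaussian noise can need arbitrarily many nats. The proof rests on an extension of Costa's entropy power inequality to two non-Gaussian observations.

## 1. Introduction

The information bottleneck (IB) compresses $X$ into $T$, keeping $I(X;T)$ small and the information $I(T;Y)$ about a target large (Tishby et al., 1999). For Gaussian data, a linear map followed by Gaussian noise is optimal (Chechik et al., 2005). Rey, Fuchs & Roth (2014) turned this into a feature selection method by making the map diagonal, and Wieczorek et al. (2018) used their model to explain sparsity in deep representations. The objective never counts features, and its optimum may use all of them. It is therefore natural to ask whether an information budget is really a budget on the number of features. We pose the question for every noise law, because Gaussian noise ceases to be optimal once features are processed separately.

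Two lines of work come close. Polyanskiy & Wu (2017), extending Samorodnitsky (2016), dominate a product channel by independent erasures, keeping each coordinate with probability equal to its contraction coefficient. For additive noise on the real line that coefficient is always one, so every feature is kept. Their comparison also treats coordinates separately, although $I(X;T)$ can be exponentially smaller than $\sum_iI(X_i;T_i)$. Mutný et al. (2020) found an identity for determinantal sampling from which the case of Gaussian noise follows quickly, as we show in Section 2. The Cramér–Rao bound extends this to other noises, but charges their Fisher information. That charge is infinite for uniform noise, however little information passes.

In this paper we prove that $R$ nats are worth $O(R)$ features, with no dependence on the dimension, the correlations or the noise laws. To our knowledge, no such bound was known. One ingredient is a sharp inequality for two noisy copies of a Gaussian variable. It extends that of Costa (1985) in a different direction from Courtade (2016), who bounds the entropy of a sum of three variables. We also prove a converse, by adapting the modular coding idea of Körner & Marton (1979) and Krithivasan & Pradhan (2009).

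## 2. Sparse IB with arbitrary noise

**Model.** Let $X\sim\mathcal N(0,P)$ in $\mathbb R^p$, with $P\succ0$. A *Gaussian target* is $Y=BX+\zeta$, where $\zeta$ is an independent standard Gaussian vector in $\mathbb R^q$. Every non-degenerate centred Gaussian pair has this form after an invertible linear map of $Y$. For meta-Gaussian data, $X$ and $Y$ are the underlying Gaussian variables of the copula. An *additive compression* is

$$T=AX+\xi,\tag{1}$$

where $A$ is diagonal and $\xi_1,\dots,\xi_p$ are independent of each other and of $(X,Y)$. Their laws are arbitrary, so we may rescale to $A_{ii}\in\{0,1\}$ when convenient. Rey et al. (2014) take $\xi$ standard Gaussian. For a random set $S$, the expression $\mathbb E\,I(X_S;Y)$ denotes the average of the set function $S\mapsto I(X_S;Y)$. Logarithms are natural.

**Gaussian noise.** Let $V\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and let $D\succeq0$ be diagonal. Draw $S$ with probability proportional to $\det(\Sigma_{SS})\prod_{i\in S}D_{ii}$. The normalising constant is $\det(\mathrm{Id}+\Sigma D)$. Differentiating its logarithm in $\Sigma$ gives the formula of Mutný et al. (2020), $\mathbb E(\Sigma_{SS})^{-1}=D(\mathrm{Id}+\Sigma D)^{-1}$, where the inverses on the left are padded with zeros. Hence, with $\mu_j$ the eigenvalues of $\Sigma D$,

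$$\mathbb E\operatorname{Cov}(V|V_S)=(\Sigma^{-1}+D)^{-1},\qquad \mathbb E|S|=\sum_j\frac{\mu_j}{1+\mu_j}\le\log\det(\mathrm{Id}+\Sigma D)\le\operatorname{tr}\Sigma D.\tag{2}$$

The function $H_B(K)=\frac12\log\det\big(2\pi e(\mathrm{Id}+BKB^T)\big)$ is concave, so

$$H_B\big((\Sigma^{-1}+D)^{-1}\big)\ge\mathbb E\,h(BV+\zeta\mid V_S).\tag{3}$$

For standard Gaussian $\xi$, take $V=X$ and $D=A^2$. The left side is then $h(Y|T)$, and we obtain $I(T;Y)\le\mathbb E\,I(X_S;Y)$ with $\mathbb E|S|\le2I(X;T)$.

**Fisher information.** Let $V$ have finite variance, a $C^1$ density and a finite Fisher matrix $\mathcal J(V)$. Stam's inequality, in matrix form, is $h(V)\ge\frac12\log\det(2\pi e\,\mathcal J(V)^{-1})$ (see Dembo et al., 1991). For $L$ of full row rank, $\mathcal J(LV)\preceq(L\mathcal J(V)^{-1}L^T)^{-1}$ (Zamir, 1998). Applying these to the image of $(V,\zeta)$ under $L=[B,\mathrm{Id}]$ gives

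$$h(BV+\zeta)\ge H_B\big(\mathcal J(V)^{-1}\big).\tag{4}$$

Next let $Z_t\sim\mathcal N(0,t)$ be scalar and $U_t=cZ_t+\eta$, where $c$ is a fixed vector and $\eta$ is any independent random vector. Put $v_t=\mathbb E[Z_t|U_t]/t$ and $J(t)=\mathbb Ev_t^2$. Then

$$\operatorname{mmse}(Z_t|U_t)=t\,(1-tJ(t)),\qquad I(Z_s;U_s)=\frac12\int_0^sJ(t)\,dt.\tag{5}$$

The second formula is de Bruijn's identity, and it needs no regularity of $\eta$. To see this, let $G$ observe $Z_s$ in independent Gaussian noise at signal-to-noise ratio $\gamma$. Guo et al. (2005) show that $\frac{d}{d\gamma}I(Z;G)=\frac12\operatorname{mmse}(Z|G)$ for every input $Z$ of finite variance. So $I(U_s;G)=I(Z_s;G)-I(Z_s;G|U_s)$ has derivative $\frac12t^2J(t)$, where $t=1/(\gamma+1/s)$. Now let $\gamma\to\infty$ and use lower semicontinuity of mutual information.

## 3. The exchange rate between nats and features

**Theorem 3.1.** *Let $T$ be an additive compression with $I(X;T)=R<\infty$. There is a random set $S\subseteq\{1,\dots,p\}$, independent of the data, such that $\mathbb E|S|\le320R$ and, for every Gaussian target $Y$,*

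$$I(T;Y)\le\mathbb E\,I(X_S;Y).\tag{6}$$

The IB objective is therefore bounded below by an $\ell_0$-penalised one. For every $\beta>0$,

$$I(X;T)-\beta I(T;Y)\ \ge\ \min_S\Big\{\frac{|S|}{320}-\beta I(X_S;Y)\Big\}.$$

A single subset can also be extracted. Inequality (6) says that $\mathbb E\,I(X;Y|X_S)\le I(X;Y|T)$. By Markov's inequality, for each $\theta\in(0,1)$ some set of at most $320R/\theta$ features loses at most $1/(1-\theta)$ times as much information as $T$.

The proof has two stages. Lemmas 3.1–3.3 reveal at most $2R$ features on average, after which the individual channels carry at most $R$ nats in total. Lemmas 3.4 and 3.5 replace these channels by a further $317R$ features. We write $\rho^2(U;V)=1-e^{-2I(U;V)}$ for the squared informational correlation of Linfoot (1957).

**Lemma 3.1** (Maximal correlation)**.** *Let $Z$ be a scalar Gaussian and $U=cZ+\eta$, with $\eta$ independent of $Z$. For every square-integrable $g(U)$,*

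$$\operatorname{Var}\mathbb E[g(U)|Z]\le\rho^2(Z;U)\operatorname{Var}g(U).$$

*Proof.* We may assume that $g$ is bounded and $I(Z;U)$ is finite. Write $Z=Z_s$ for a Brownian motion $(Z_t)$. Put $G(t,z)=\mathbb Eg(cz+U_t)$, which is a smooth solution of the heat equation for $t>0$, and

$$V(t)=\mathbb E\operatorname{Var}\big(g(U_s)\mid Z_{s-t}\big)=\mathbb Eg(U_s)^2-\mathbb EG(t,Z_{s-t})^2.$$

Itô's formula gives $V'(t)=\mathbb E(\partial_zG(t,Z_{s-t}))^2$. Differentiating the Gaussian density gives

$$\partial_zG(t,z)=\mathbb E[g(cz+U_t)Z_t]/t=\operatorname{Cov}\big(g(cz+U_t),v_t\big).$$

Its square is at most $J(t)\operatorname{Var}g(cz+U_t)$. The factor $J(t)$ does not depend on $z$, so averaging yields $V'(t)\le J(t)V(t)$. By Grönwall's inequality and (5), $V(s)\le e^{2I(Z;U)}V(0+)$. Finally, $V(s)=\operatorname{Var}g(U)$, and $V(0+)=\mathbb E\operatorname{Var}(g(U)|Z)$ by martingale convergence. □

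**Lemma 3.2** (Two noisy copies)**.** *Let $Z$ be a scalar Gaussian, $U=cZ+\eta$ and $U'=c'Z+\eta'$, with $Z,\eta,\eta'$ independent. Then*

$$\rho^2(U;U')\le\rho^2(Z;U)\,\rho^2(Z;U').\tag{7}$$

*In particular, $I(U;U')\le\rho^2(Z;U)\,I(Z;U')$.*

Equality holds in (7) when both noises are Gaussian. For scalar observations with one Gaussian noise, (7) is Costa's inequality.

*Proof.* If $I(Z;U)$ or $I(Z;U')$ is infinite, use data processing. Otherwise let $Z$ have variance $t$ and vary $t$. Let $J,J',J^*$ be the functions in (5) for $U$, $U'$ and the pair $(U,U')$. Let $v,v'$ be the variables $v_t$ for $U$ and $U'$. Put $x=\rho^2(Z;U)$ and $y=\rho^2(Z;U')$, so that $\dot x=(1-x)J$ and $\dot y=(1-y)J'$.

The variables $v,v'$ are centred and conditionally independent given $Z$. Lemma 3.1 gives

$$2\,\mathbb Evv'=2\,\mathbb E\big[\mathbb E[v|Z]\,\mathbb E[v'|Z]\big]\le2\sqrt{xJ\,yJ'}\le yJ+xJ'.$$

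Set $\alpha=\frac{1-y}{1-xy}$ and $\alpha'=\frac{1-x}{1-xy}$, so that $\alpha+y\alpha'=\alpha'+x\alpha=1$. Since $w=\alpha v+\alpha'v'$ is a function of $(U,U')$,

$$\begin{aligned}J^*&\ge2\,\mathbb E[wZ/t]-\mathbb Ew^2\\&\ge\alpha(2-\alpha-y\alpha')J+\alpha'(2-\alpha'-x\alpha)J'=\alpha J+\alpha'J'.\end{aligned}$$

Consequently

$$J+J'-J^*\le\frac{y\dot x+x\dot y}{1-xy}=-\frac d{dt}\log(1-xy).$$

By (5), the integral of the left side from zero is $2\big(I(Z;U)+I(Z;U')-I(Z;U,U')\big)=2I(U;U')$. This proves (7). The last claim follows from $-\log(1-x+xe^{-z})\le xz$, with $z=2I(Z;U')$. □

The next lemma is in the spirit of the pinning lemma of Montanari (2008), but the number of revealed coordinates is controlled by $R$. Write $r_i(S)=I(X_i;T_i|X_S)$.

**Lemma 3.3** (Decoupling the budget)**.** *There is a random set $S_0$ with $\mathbb E|S_0|\le2R$ and $\mathbb E\sum_{i\notin S_0}r_i(S_0)\le R$.*

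*Proof.* Visit $i=1,\dots,p$ in order. If $S$ is the set selected so far, add $i$ with probability $x=1-e^{-2r_i(S)}$. Put $\Phi_i(S)=I(X;T_{\ge i}|X_S)$, which is at most $R$. Conditional independence gives

$$\Phi_i(S)=r_i(S)+\Phi_{i+1}(S)-I(T_i;T_{>i}|X_S).$$

Given $X_S$, regress $X_{>i}$ on $X_i$. This writes $T_{>i}$ as $c'X_i+\eta'$, with $\eta'$ conditionally independent of $(X_i,\xi_i)$. Lemma 3.2 yields

$$I(T_i;T_{>i}|X_S)\le x\,I(X_i;T_{>i}|X_S)=x\big(\Phi_{i+1}(S)-\Phi_{i+1}(S\cup\{i\})\big).$$

Hence

$$\Phi_i(S)\ge r_i(S)+(1-x)\Phi_{i+1}(S)+x\,\Phi_{i+1}(S\cup\{i\}).$$

Let $S^i$ be the set selected before step $i$, and $S_0$ the final set. Averaging and telescoping give $R\ge\mathbb E\sum_ir_i(S^i)$. The first claim follows from $x\le2r_i(S^i)$. The second follows because $r_i(S)$ decreases as $S$ grows. □

We now dominate one additive channel by a *window channel*. Let $\psi(u)=(1-u^6)_+$, and let $\tau\ge0$ be a random width, independent of the input. On input $x$, the channel outputs $\tau$. It then stays silent with probability $\psi(x/\tau)^2$ and reveals $x$ otherwise. When $\tau=0$ it always reveals $x$.

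**Lemma 3.4** (One channel)**.** *Let $r=I(Z;Z+\xi)\in(0,\infty)$ for $Z\sim\mathcal N(0,1)$, and let $\mathsf K$ be the channel $x\mapsto x+\xi$. There is a window channel $\mathsf W$ with*

$$\mathbb P(\tau=0)+246\,\mathbb E[\tau^{-6};\tau>0]\le317\,r\tag{8}$$

*such that $\mathrm{KL}(\nu'\mathsf K\,\|\,\nu\mathsf K)\le\mathrm{KL}(\nu'\mathsf W\,\|\,\nu\mathsf W)$ for all input laws $\nu,\nu'$.*

*Proof.* We first show that nearby inputs are hard to distinguish. As $r<\infty$, the noise has a density $f$. Let $\phi_x=\sqrt{f(\cdot-x)}$ and $b(s)=\langle\phi_0,\phi_s\rangle$ in $L^2(\mathbb R)$. Let $\bar f$ be the density of $Z+\xi$, and $Z'$ an independent copy of $Z$. The Cauchy–Schwarz and Jensen inequalities give

$$\mathbb Eb(Z-Z')=\|\mathbb E\phi_Z\|^2\ge\big\langle\mathbb E\phi_Z,\sqrt{\bar f}\big\rangle^2\ge e^{-r}\ge1-r.\tag{9}$$

This step is valid for any law of $Z$. By Plancherel's theorem, $b(s)=\int\cos(\omega s)\,m(d\omega)$ for a probability measure $m$. For our $Z$, (9) therefore reads $\int(1-e^{-\omega^2})\,dm\le r$. Since

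$$1-\cos\omega s\le\min\Big(2,\frac{\omega^2s^2}2\Big)\le\Big(2+\frac{s^2}2\Big)\frac{\omega^2}{1+\omega^2}\le\Big(2+\frac{s^2}2\Big)(1-e^{-\omega^2}),$$

we obtain $1-b(s)\le r(2+s^2/2)$.

We next choose the widths. Put $t_0=0$, $t_k=2^{k+1}$ for $k\ge1$, and $\pi_k=\min(1,204\cdot8^kr)$ for $k\ge0$. Let $n$ be the first index with $\pi_n=1$. Let $\tau$ take the values $t_0,\dots,t_n$, with $\mathbb P(\tau\le t_k)=\pi_k$. The left side of (8) is at most

$$204\,r\Big(1+\frac{246}{64}\sum_{k\ge1}8^{-k}\Big)<317\,r.$$

For $1\le k\le n$ and $|s|\le2t_k$ we have $1-b(s)\le34\cdot4^{k-1}r=2^{-k}\pi_{k-1}/3\le1/6$. It follows that

$$b(s)^{-2}-1\le3(1-b(s))\le2^{-k}\pi_{k-1}=:\gamma_k.\tag{10}$$

Now fix a bounded function $g$. Let $G(x)$ and $\sigma(x)^2$ be the mean and variance of $g(x+\xi)$. We construct a function $\hat g$ of the output of $\mathsf W$ which, for every input $x$, has mean $G(x)$ and variance at most $\sigma(x)^2$. With $b=b(x-x')$,

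$$b\,(G(x)-G(x'))=\big\langle\phi_x-b\phi_{x'},(g-G(x'))\phi_{x'}\big\rangle-\big\langle(g-G(x))\phi_x,\phi_{x'}-b\phi_x\big\rangle.$$

Thus $|G(x)-G(x')|\le\sqrt{b^{-2}-1}\,(\sigma(x)+\sigma(x'))$, a known Hellinger bound (Nishiyama, 2020). By (10), the closed intervals $G(x)\pm\sqrt{\gamma_k}\,\sigma(x)$ with $|x|<t_k$ intersect pairwise. They therefore have a common point $c_k$.

Set $G_k(x)=c_k$ for $|x|<t_k$ and $G_k(x)=G(x)$ otherwise, so that $G_0=G$. Let $M_k=\mathbf 1\{\tau\le t_k\}/\pi_k$. We use a randomised telescoping sum, as in Rhee & Glynn (2015):

$$\begin{aligned}\hat g&=G_n(x)+\sum_{k=0}^{n-1}M_k\big(G_k(x)-G_{k+1}(x)\big)\\&=G(x)+\sum_{k=1}^n\big(G(x)-G_k(x)\big)(M_{k-1}-M_k).\end{aligned}$$

The first line is computable from the output. Indeed, it involves only those $G_k$ with $t_k\ge\tau$, and these equal $c_k$ whenever the channel is silent.

For the second line, note that $\mathbb EM_k=1$ and $\mathbb EM_jM_k=1/\pi_{\max(j,k)}$. The differences $M_{k-1}-M_k$ are therefore centred and orthogonal, with variance at most $1/\pi_{k-1}$. So $\hat g$ has mean $G(x)$ and variance at most $\sigma(x)^2\sum_k\gamma_k/\pi_{k-1}\le\sigma(x)^2$.

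Since $1+\chi^2(\mu'\|\mu)=\sup_g\big(2\int g\,d\mu'-\int g^2d\mu\big)$, we conclude that $\chi^2(\nu'\mathsf K\|\nu\mathsf K)\le\chi^2(\nu'\mathsf W\|\nu\mathsf W)$ for all $\nu,\nu'$. As in Makur & Polyanskiy (2018), this passes to relative entropy, here through the identity

$$\mathrm{KL}(\mu'\|\mu)=\int_0^1\chi^2\big(\mu'\,\|\,(1-s)\mu'+s\mu\big)\frac{ds}s.\qquad\square$$

Window channels select features according to their values, so even their silence is informative. The last lemma pays for this with a few more features.

**Lemma 3.5** (From windows to subsets)**.** *There is a random set $S$, independent of the data, which satisfies (6) for every Gaussian target and has $\mathbb E|S|\le317\sum_iI(X_i;T_i)$.*

*Proof.* Rescale so that each $X_i$ has unit variance and $A_{ii}\in\{0,1\}$. Pass the $X_i$ independently through the channels of Lemma 3.4, and call the outputs $W_i$. If $A_{ii}=0$, take $\tau_i=\infty$, a channel that is always silent.

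Put $U=(W_{<i},T_{>i})$. Apply Lemma 3.4 to the laws of $X_i$ given $(Y,U)$ and given $U$, and average. This gives $I(Y;T_i|U)\le I(Y;W_i|U)$. Replacing one coordinate at a time, we get $I(T;Y)\le I(W;Y)$.

Write $\ell_i(x)=\psi(x/\tau_i)^2$, and $\lambda_i=-(\log\ell_i)''$ on $|x|<\tau_i$. With $u=x/\tau_i$,

$$1-\ell_i(x)\le2u^6,\qquad0\le\ell_i(x)\lambda_i(x)=\tau_i^{-2}(60u^4+12u^{10})\le72\,\tau_i^{-2}u^4.\tag{11}$$

Fix an output $w$ and let $F$ be its set of silent coordinates. Given $W=w$, the density $\varrho$ of $X_F$ is proportional to $\prod_{i\in F}\ell_i(x_i)$ times a Gaussian density with covariance $\Sigma=\operatorname{Cov}(X_F|X_{F^c})$. Both $\varrho$ and $\nabla\varrho$ vanish on the boundary of the support, so $\int\nabla^2\varrho=0$. The Fisher matrix of $\varrho$ is therefore

$$-\int\varrho\,\nabla^2\log\varrho=\Sigma^{-1}+D,\qquad D=\operatorname{diag}\big(\mathbb E[\lambda_i(X_i)|W=w]\big)_{i\in F},$$

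which is finite by (11).

Draw $S'\subseteq F$ from the determinantal law of Section 2 with parameters $(\Sigma,D)$, and set $S=F^c\cup S'$. Let $B_F$ consist of the columns of $B$ indexed by $F$. Inequalities (4) and (3) give

$$h(Y|W=w)\ge H_{B_F}\big((\Sigma^{-1}+D)^{-1}\big)\ge\mathbb E_{S'}\,h(Y|X_S).$$

Averaging over $w$ yields $I(W;Y)\le\mathbb E\,I(X_S;Y)$. Only the law of $S$ enters this inequality, and that law does not involve $Y$. We may thus redraw $S$ independently of the data.

It remains to bound the size. By (2) and $\Sigma_{ii}\le1$, we have $\mathbb E[\,|S'|\mid w]\le\operatorname{tr}D$. Hence

$$\mathbb E|S|\le\sum_i\mathbb E\big[1-\ell_i(X_i)+\ell_i(X_i)\lambda_i(X_i)\big].$$

Given $\tau_i=0$, the $i$-th term is $1$. Given $\tau_i>0$, it is at most $(2\cdot15+72\cdot3)\tau_i^{-6}=246\,\tau_i^{-6}$ by (11). Now apply (8). □

*Proof of Theorem 3.1.* Draw $S_0$ from Lemma 3.3. For each value of $S_0$,

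$$I(T;Y)\le I(X_{S_0};Y)+I(T;Y|X_{S_0}).$$

Given $X_{S_0}$, the other features are Gaussian, and the value of $X_{S_0}$ only translates the problem. Lemma 3.5 supplies a random set $S_1$ of expected size at most $317\sum_{i\notin S_0}r_i(S_0)$, with $I(T;Y|X_{S_0})\le\mathbb E\,I(X_{S_1};Y|X_{S_0})$. By the chain rule, $S=S_0\cup S_1$ satisfies (6). Moreover $\mathbb E|S|\le2R+317R$. □

**From features to nats.** A noiseless feature carries infinite information, so a converse must allow some loss. The cost of making that loss small does not depend on the correlations.

**Theorem 3.2.** *Let $Y\in\mathbb R^q$ be a Gaussian target, $|S|=k\ge1$, $\iota=I(X_S;Y)$ and $0<\epsilon\le1$. Some additive compression satisfies $I(T;Y)\ge\iota-\epsilon$ and*

$$I(X;T)\le kq\Big(\frac12\log k+2\iota+\log\frac{90q}\epsilon\Big).$$

*Proof.* Give the features unit variance. After a linear map of $Y$, write $Y=U+\zeta$ with $U=BX_S$, where $\zeta$ is now standard Gaussian and independent of $X_S$. Then $1+\operatorname{Var}U_j\le e^{2\iota}$ for each $j$. Put

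$$\Delta^2=96\,q\,e^{4\iota}/\epsilon,\qquad M=\lceil14\sqrt k\,q\,e^{2\iota}/\epsilon\rceil.$$

Discard the features outside $S$. For $i\in S$ let $T_i=X_i+\xi_i$, with $\xi_i$ uniform on the Bohr set

$$\big\{z\in[-1,1]:\operatorname{dist}(B_{ji}z,\Delta\mathbb Z)\le\Delta/M\ \text{ for }j=1,\dots,q\big\}.$$

Cut $\mathbb R/\Delta\mathbb Z$ into $M$ equal arcs, and partition $[0,1]$ according to the arcs containing $B_{1i}z,\dots,B_{qi}z$. Some part has measure at least $M^{-q}$, and subtracting one of its points moves it into the Bohr set. Thus $h(\xi_i)\ge-q\log M$. Since $h(T_i)\le\frac12\log4\pi e<\log6$,

$$I(X;T)\le\sum_{i\in S}I(X_i;T_i)\le kq\log6M,$$

which gives the stated cost.

Let $e_{ji}$ be $B_{ji}\xi_i$ minus the nearest multiple of $\Delta$. These variables are symmetric, bounded by $\Delta/M$ and independent over $i$. So $V_j=U_j+\sum_ie_{ji}$ satisfies

$$\mathbb E(V_j-U_j)^2\le\frac{k\Delta^2}{M^2}\le\frac\epsilon{2q},\qquad\mathbb EV_j^4\le3\Big(\operatorname{Var}U_j+\frac{k\Delta^2}{M^2}\Big)^2\le3e^{4\iota}.$$

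Let $\hat U_j\in[-\Delta/2,\Delta/2)$ be congruent to $(BT_S)_j$, and hence to $V_j$, modulo $\Delta$. It equals $V_j$ when $|V_j|<\Delta/2$, and always $|\hat U_j-V_j|\le4V_j^2/\Delta$. Therefore $\mathbb E(\hat U_j-V_j)^2\le\epsilon/(2q)$, and $\mathbb E(\hat U_j-U_j)^2\le2\epsilon/q$. Finally,

$$\iota-I(T;Y)=h(Y|T)-h(\zeta)\le\frac q2\log\Big(1+\frac{2\epsilon}q\Big)\le\epsilon.\qquad\square$$

## 4. Examples

**Independent features: the linear rate is attained.** Let $P=\mathrm{Id}$ and $Y=p^{-1}\sum_iX_i+\zeta$. With Gaussian noise and $R_i$ nats spent on feature $i$, the information $I(T;Y)$ increases with $\sum_i(1-e^{-2R_i})$. The optimum thus spreads any budget $R>0$ evenly over all $p$ features. As $p\to\infty$, it achieves $I(T;Y)\sim R/p^2$, while $I(X_S;Y)\sim|S|/(2p^2)$ uniformly in $S$. The constant in Theorem 3.1 is therefore at least $2$, and exactly $2$ for Gaussian noise.

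**A hidden sum: Gaussian noise fails.** Let $p=k\ge4$ and $0<\delta\le1$, and take

$$P^{-1}=\delta\,\mathrm{Id}+\mathbf 1\mathbf 1^T,\qquad U=\sum_iX_i,\qquad Y=U+\zeta.\tag{12}$$

Here $\operatorname{Var}U=k/(k+\delta)\in[\frac45,1)$. By Theorem 3.2, a budget of $\frac12k\log k+k\log(180/\epsilon)$ retains all but $\epsilon$ of $I(X;Y)$, for every $\delta$.

For standard Gaussian noise, put $s=\sum_i(A_{ii}^2+\delta)^{-1}$. Then $\operatorname{Var}(U|T)=s/(1+s)$ and

$$2I(X;T)=\sum_i\log\frac{A_{ii}^2+\delta}\delta+\log\frac{1+s}{1+k/\delta}.$$

If $I(T;Y)\ge c>0$, then $s$ is bounded in terms of $c$, and $A_{ii}^2+\delta\ge1/s$ for each $i$. This forces $I(X;T)\ge\frac{k-1}2\log\frac1\delta-O_{k,c}(1)$. At any fixed budget, the information retained with Gaussian noise tends to zero with $\delta$.

**A hidden sum: the logarithm is needed.** The same model shows that the leading term of Theorem 3.2 is sharp for scalar targets.

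**Proposition 4.1.** *In model (12), every additive compression with $I(T;Y)\ge I(X;Y)-\epsilon$ has*

$$I(X;T)\ge\Big(\frac12-4\sqrt\epsilon\Big)\,k\log\frac k4.$$

*Proof.* Let $m=\operatorname{mmse}(U|T)$. Let $U'$ be a conditionally independent copy of $U$ given $T$, and put $\Theta=(U-U')^2$. We have $I(U;Y|T)\le\epsilon$, and standard Gaussian noise has $b(s)=e^{-s^2/8}$. Applying (9) conditionally on $T$ gives $\mathbb E[\Theta/(8+\Theta)]\le\mathbb E[1-e^{-\Theta/8}]\le\epsilon$. Also $\mathbb E\Theta=2m\le2$ and $\mathbb E\Theta^2\le16\,\mathbb EU^4\le48$. By Cauchy–Schwarz, $4m^2\le\epsilon\,\mathbb E[\Theta(8+\Theta)]\le64\epsilon$, so $m\le4\sqrt\epsilon$.

Let $J_i$ be the function in (5) for the $i$-th channel. Fix $t\in[1/k,1/4]$ and a set $F$ of size $\lfloor1/t\rfloor-1\ge1/(2t)$. Then $(P^{-1})_{FF}\preceq\mathrm{Id}/t$. We can therefore write $X=X'+X''$ with independent Gaussian summands, where $X'$ has independent $\mathcal N(0,t)$ entries on $F$ and vanishes elsewhere. Revealing $X''$ shows that

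$$m\ge\sum_{i\in F}t\,(1-tJ_i(t)).$$

Averaging over $F$ yields $\sum_iJ_i(t)\ge(1-2m)k/t$. Since $\operatorname{Var}(X_i|X_{-i})=1/(1+\delta)\ge1/4$, the chain rule and (5) give

$$I(X;T)\ge\sum_iI(X_i;T_i|X_{-i})\ge\frac12\int_{1/k}^{1/4}\sum_iJ_i(t)\,dt\ge\Big(\frac12-m\Big)k\log\frac k4.\qquad\square$$

**A rare label: arbitrary targets are not covered.** Let $p=1$, $X\sim\mathcal N(0,1)$ and $T=X+\xi$, with $\xi$ uniform on $[-L,L]$. Then $I(X;T)\to0$ as $L\to\infty$. For $Y=\mathbf 1\{X>t\}$, the event $Y=1$ implies $T>t-L$, which implies $X>t-2L$. Hence

$$I(T;Y)\ge\mathbb P(X>t)\log\frac1{\mathbb P(X>t-2L)}\sim I(X;Y)\qquad(t\to\infty).$$

A set satisfying (6) for all these targets must contain the feature almost surely, however small the budget. For discrete margins, Theorem 3.1 is thus a statement about the underlying Gaussian variables.

## 5. Conclusion

An information budget on independently perturbed Gaussian features acts as a budget on their number. A compression carrying $R$ nats is worth $O(R)$ features on average, for every correlation matrix and every noise law. For a scalar target of bounded information and a fixed tolerance, $k$ features cost at most $\frac12k\log k+O(k)$ nats. Both orders are attained, and no covariance-free converse holds with Gaussian noise.

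Three points remain open. We locate the best constant in Theorem 3.1 only within $[2,320]$. We do not know whether the factor $q$ in Theorem 3.2 is necessary. Finally, both stages of the proof use translation invariance, so it does not cover channels that transform a feature nonlinearly before adding noise.

## References

Chechik, G., Globerson, A., Tishby, N., and Weiss, Y. Information bottleneck for Gaussian variables. *Journal of Machine Learning Research*, 6:165–188, 2005.

Costa, M. H. M. A new entropy power inequality. *IEEE Transactions on Information Theory*, 31(6), 1985.

Courtade, T. A. Strengthening the entropy power inequality. arXiv:1602.03033, 2016.

Dembo, A., Cover, T. M., and Thomas, J. A. Information theoretic inequalities. *IEEE Transactions on Information Theory*, 37(6), 1991.

Guo, D., Shamai, S., and Verdú, S. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 51(4), 2005.

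Körner, J. and Marton, K. How to encode the modulo-two sum of binary sources. *IEEE Transactions on Information Theory*, 25(2), 1979.

Krithivasan, D. and Pradhan, S. S. Lattices for distributed source coding: jointly Gaussian sources and reconstruction of a linear function. *IEEE Transactions on Information Theory*, 55(12), 2009.

Linfoot, E. H. An informational measure of correlation. *Information and Control*, 1(1), 1957.

Makur, A. and Polyanskiy, Y. Comparison of channels: criteria for domination by a symmetric channel. *IEEE Transactions on Information Theory*, 64(8), 2018.

Montanari, A. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19(4), 2008.

Mutný, M., Dereziński, M., and Krause, A. Convergence analysis of block coordinate algorithms with determinantal sampling. *AISTATS*, 2020. arXiv:1910.11561.

Nishiyama, T. A tight lower bound for the Hellinger distance with given means and variances. arXiv preprint, 2020.

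Polyanskiy, Y. and Wu, Y. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*. Springer, 2017. arXiv:1508.06025.

Rey, M., Fuchs, T. J., and Roth, V. Sparse meta-Gaussian information bottleneck. *ICML*, 2014.

Rhee, C.-H. and Glynn, P. W. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63(5), 2015.

Samorodnitsky, A. On the entropy of a noisy function. *IEEE Transactions on Information Theory*, 62(10), 2016.

Tishby, N., Pereira, F. C., and Bialek, W. The information bottleneck method. *Allerton Conference on Communication, Control, and Computing*, 1999.

Wieczorek, A., Wieser, M., Murezzan, D., and Roth, V. Learning sparse latent representations with the deep copula information bottleneck. *ICLR*, 2018. arXiv:1804.06216.

Zamir, R. A proof of the Fisher information inequality via a data processing argument. *IEEE Transactions on Information Theory*, 44(3), 1998.
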